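# Tight Approximability of Workload-Aware Materialization of Junction Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A junction tree answers queries on a Bayesian network by passing messages, and stored tables called shortcut potentials let it skip some of them. Ciaperoni, Aslay, Gionis and Mathioudakis showed that choosing the best shortcut potential, or the best disjoint family of them, for a given workload and space budget is NP-hard. They presented pseudo-polynomial algorithms for both problems.

In this paper, we prove that both problems are *strongly* NP-hard, and we determine how well they can be approximated. Let $L$ be the input size, including the tables and the budget. Approximation within $L^{1-\varepsilon}$ is NP-hard even for tree networks with binary variables and budget 8, and the exponent is optimal. This bound uses the requirement that a shortcut must lower the cost of a query. Without that requirement, the problems remain strongly NP-hard, even for binary naive Bayes networks with budget 2. The best ratio attainable in time $L^{O(\log L)}$ is then $L^{\Theta(\log\log\log L/\log\log L)}$, unless 3SAT can be solved in time $2^{O(n^\gamma)}$ for every $\gamma>0$.

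## 1 Introduction

A Bayesian network describes a joint distribution through small conditional tables. The junction-tree algorithm [13] arranges the variables into a tree of cliques and stores the distribution of each clique. A query that spans several cliques is answered by sending messages through the tree, which can be expensive. Kanagal and Deshpande [11] reduce this expense by storing *shortcut potentials*, each of which replaces a connected part of the tree.

Ciaperoni et al. [6] ask which shortcut potentials should be stored when the workload is known. They define the problems of selecting a single optimal shortcut potential (SOSP) and multiple disjoint ones (MOSP) within a budget $K$. Their two theorems state that these problems are NP-hard, by reductions from knapsack problems. Such reductions rely on large numbers and do not exclude approximation schemes.

We replace these theorems with tight bounds on approximability. Below, $\ell$ is the bit length of the input, and $L$ is $\ell$ plus the budget plus the total size of the clique tables. We write
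$$\varphi(L)=\frac{\log\log\log L}{\log\log L}.$$
The definition in [6] credits a shortcut only if it lowers the cost of a query. We treat the problems both with this test (*tested*) and without it (*untested*). Our contributions apply to both SOSP and MOSP.

- We prove that the tested problems are NP-hard to approximate within $L^{1-\varepsilon}$, even with binary variables, treewidth 1 and $K=8$ (Section 4.1).
- We give a second reduction that does not depend on the test and uses naive Bayes networks with $K=2$ (Section 4.1). It shows that ratio $\ell^{1-\varepsilon}$ is NP-hard. With binary variables, every polylogarithmic ratio is NP-hard, and quasi-polynomial algorithms need ratio $L^{\Omega(\varphi(L))}$ under a weak hypothesis on 3SAT.
- We deduce that, unless P = NP, the pseudo-polynomial algorithms of [6] are not always optimal for the problems defined there (Section 4.1).
- We give matching deterministic algorithms for arbitrary junction trees (Sections 4.2–4.4). For fixed $K$, we reach ratio $O(\ell)$ in polynomial time. For the untested problems and any $K$, we reach ratio $L^{O(\varphi(L))}$ in time $L^{O(\log L)}$.

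## 2 Related Work

The closest work is that of Ciaperoni et al. [6], and we know of no later bounds for their problems. The same authors studied materialization for variable elimination [3]. Karloff and Mihail [12] proved $n^{1-\varepsilon}$-inapproximability for view selection in databases. That is a minimization problem over a partial order, and we do not use their reduction.

Our reductions start from the hardness of independent set [1, 2, 16]. The second one encodes a lexicographic graph power, a classical way to amplify a gap. Bonnet, Dumas and Duron [5] use large lexicographic powers to obtain almost-polynomial hardness on graphs of bounded twin-width. Their bound nearly matches the recursive $n^\varepsilon$-approximation of Bergé et al. [4]. Our results for the untested problems follow a similar pattern.

Our algorithms use several standard tools: centroid and heavy-path decompositions, biased random assignments for conjunctions, and approximation by partitioning [9]. Handling about $\log\log n$ levels of a balanced decomposition at once is an idea also used for directed Steiner tree [8].

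## 3 Problem formulation

We recall junction trees in Section 3.1 and state the problems in Section 3.2. Logarithms are in base 2, and a node counts as its own ancestor and descendant.

### 3.1 Background on junction trees

**Junction trees.** Each variable $w$ has a cardinality $\alpha(w)\ge2$. For a set $Z$ of variables, let $\alpha(Z)=\prod_{w\in Z}\alpha(w)$. A junction tree $T$ has $n$ nodes and is rooted at a pivot $r$. Node $v$ has a scope $X_v$ and a table of size $\mu(v)=\alpha(X_v)$. The *separator* of an edge is the intersection of the scopes of its ends.

By the *running-intersection property*, the nodes containing any given variable form a connected set. We write $T_v$ for the subtree of descendants of $v$, and $X_{T_v}$ for the union of their scopes.

**Queries.** A query $q$ is a set of variables. Its Steiner tree $T_q$ is a minimal subtree whose scopes cover $q$, chosen by any fixed polynomial-time rule. The highest node of $T_q$ is $r_q$. As in [6], the work at node $v$ is measured by the *weight*
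$$b_q(v)=\mu(v)\,a_q(v),\qquad\text{where }a_q(v)=\alpha(q\cap X_{T_v}).$$
The weight of a set of nodes is the sum of their weights.

### 3.2 Problem statement

**Shortcut potentials.** We identify a shortcut potential, or *shortcut*, with a connected set $S$ of nodes. Its root $r_S$ is its highest node. Its scope $X_S$ is the union of the separators of the edges with exactly one end in $S$. Its cost is $\mu(S)=\alpha(X_S)$.

**Definition 3.1 (Usefulness).** A shortcut $S$ is *useful* for $q$ if

- **(U1)** some edge of $T_q$ has its upper end in $S$ and its lower end outside $S$;
- **(U2)** every variable of $q$ occurs in a node outside $S$; and
- **(U3)** $\mu(S)\,a_q(r_S)<b_q(S\cap T_q)$.

In the *untested* version, (U3) is omitted.

These are the three requirements of [6, Definition 3.1]. Condition (U1) merges the two cases listed there: a path from $r_q$ to a leaf of $T_q$ either starts in $S$ and leaves it, or enters $S$ and leaves it. Condition (U2) says that replacing $S$ by its table loses no query variable, since a variable occurring both inside and outside $S$ belongs to $X_S$.

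Condition (U3) says that message passing becomes cheaper. The definition in [6] gives no formula for this comparison, so we charge the shortcut by the same rule as a clique node. Of our two hardness theorems, only Theorem 4.1 depends on this choice.

**Definition 3.2 (Benefit).** Let $B(S,q)=b_q(S)$ if $S$ is useful for $q$, and $B(S,q)=0$ otherwise. For a workload $\mathcal Q$, let
$$B(S,\mathcal Q)=\sum_{q\in\mathcal Q}\Pr(q)\,B(S,q).$$

**Problem 1 (SOSP).** Given $T$, $\mathcal Q$, a budget $K\ge 2$ and a node $\rho$, maximize $B(S,\mathcal Q)$ over shortcuts with root $\rho$ and cost at most $K$.

**Problem 2 (MOSP).** Given $T$, $\mathcal Q$ and $K\ge2$, maximize the total benefit of a family of node-disjoint shortcuts of total cost at most $K$.

**Input size.** Let $\ell$ be the length of the input when scopes are listed and all numbers are written in binary. Let $L=\ell+K+\sum_v\mu(v)$. An algorithm that is polynomial in $\ell$, $K$ and the table sizes is polynomial in $L$.

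## 4 Complexity and algorithms

Section 4.1 proves the lower bounds. Section 4.2 gives two algorithms for SOSP, and Section 4.3 extends them to MOSP. Section 4.4 shows that the bounds match.

### 4.1 Problem complexity

Let $\iota=\iota(G)$ be the independence number of an $N$-vertex graph $G$. Zuckerman [16] proved that, for every $\delta>0$, it is NP-hard to distinguish $\iota\ge N^{1-\delta}$ from $\iota\le N^\delta$. We use this as follows.

**Gap principle.** Fix $\varepsilon\in(0,1)$ and an integer $t\ge4/\varepsilon$. Suppose that a polynomial-time reduction produces an instance of size $O(N^{t+2})$ whose optimum lies between $w\iota^t$ and $4w\iota^t$, for a known $w>0$. Then approximation within $(\text{size})^{1-\varepsilon}$ is NP-hard. Indeed, $\delta=\varepsilon/4$ gives a gap of $N^{t(1-\varepsilon/2)}/4$, and $t(1-\varepsilon/2)>(t+2)(1-\varepsilon)$.

**Theorem 4.1.** *For every $\varepsilon>0$, tested SOSP and MOSP are NP-hard to approximate within $L^{1-\varepsilon}$. This holds even if the network is a tree, all variables are binary, the workload is uniform and $K=8$.*

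*Proof.* Choose $j\ge1$ such that $t=2^{j-1}+1\ge4/\varepsilon$. Given $G$, put $m=N^t$ and $k=tN+3$.

*The tree.* There are three shared variables $x_1,x_2,x_3$. A node $v$ of *type $i$* has scope $\{x_i,z_v\}$, where the private variable $z_v$ occurs nowhere else.

- A *chain* of $m$ nodes of type 1 descends from the pivot, which is the prescribed root for SOSP.
- A *spine* $s_1,\dots,s_k$ continues the chain. We set $X_{s_1}=\{x_1,x_2\}$ and $X_{s_2}=\{x_2,x_3\}$. The other spine nodes have type 3.
- There are $j+2$ *fixed leaves*: a child of $s_1$ of type 1, a child of $s_2$ of type 2, and $j$ children of $s_k$ of type 3.
- The nodes $s_3,\dots,s_{k-1}$ are indexed by the pairs $(i,u)\in[t]\times V(G)$. The node with index $(i,u)$ has two further children, a leaf $e_{i,u}$ and a *gate* $g_{i,u}$. The gate has a leaf child $f_{i,u}$. These three nodes have type 3.

This is a junction tree of the network with arcs $x_1\to x_2\to x_3$ and an arc $x_i\to z_v$ for each node $v$ of type $i$. Every table has size 4.

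*The workload.* Each $\sigma\in V(G)^t$ gives a query $q_\sigma$ of probability $1/m$. It contains the private variables of the fixed leaves. For each pair $(i,u)$, it also contains the private variable of one node: $f_{i,u}$ if $u=\sigma_i$, the gate $g_{i,u}$ if $u$ is adjacent to $\sigma_i$, and $e_{i,u}$ otherwise.

Let $q=q_\sigma$ and $A=\alpha(q)=2^{k-1+j}$. Then $r_q=s_1$ and $a_q(s_i)=A/2^{i-1}$. Let $D_\sigma$ be the set of nodes of $T_q$ that hold no query variable. It consists of the spine and the $t$ gates $g_{i,\sigma_i}$. Each of these nodes has weight at least 8, and
$$b_q(D_\sigma)=(8A-4\cdot2^j)+8t=8A+8. \tag{1}$$

*Claim: a shortcut $S$ containing $s_1$ is useful for $q$ if and only if $S\cap T_q=D_\sigma$.*

Condition (U2) is equivalent to $S\cap T_q\subseteq D_\sigma$, so assume this inclusion. The fixed leaves are then outside $S$, which gives (U1). We also have $a_q(r_S)=A$. If $s_2\notin S$, then $X_S=\{x_1,x_2\}$ and (U3) reads $4A<4A$, which is false. If $s_2\in S$, then $X_S=\{x_1,x_2,x_3\}$ and (U3) reads $8A<b_q(S\cap T_q)$. By (1), this holds exactly when no node of $D_\sigma$ is missing. The claim follows.

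*Lower bound on the optimum.* Let $I$ be a maximum independent set. Let $S$ consist of the chain, the spine and all gates $g_{i,u}$ with $u\in I$. It costs 8, and by the claim it is useful for every $q_\sigma$ with $\sigma\in I^t$. The chain has weight $4mA$ for every query, so $B(S,\mathcal Q)\ge4A\iota^t$.

*Upper bound on the optimum.* Take any family of disjoint shortcuts. For each query $q$, at most $3tN$ nodes lie outside both the chain and $T_q$, and each has weight 4. Thus nodes outside the chain contribute at most $8A+8+12tN\le10A$ to the total benefit.

A useful shortcut that meets the chain also meets $T_q$, so it contains $s_1$. At most one member $S$ of the family does so. Suppose $S$ is useful for both $q_\sigma$ and $q_\tau$. Then $\sigma_i$ and $\tau_i$ are never adjacent, since otherwise the claim would place $g_{i,\tau_i}$ both inside and outside $S$. Hence $S$ is useful for at most $\iota^t$ queries, and the chain contributes at most $4A\iota^t$.

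Both optima therefore lie between $4A\iota^t$ and $14A\iota^t$. Since $L=O(N^{t+1}\log N)$, the gap principle applies. ∎

This proof uses the exact form of (U3), and the fact that the benefit in [6] counts nodes outside $T_q$. The next theorem uses neither. Its last part needs the following assumption.

**Hypothesis 1.** For some $\gamma>0$, no algorithm decides 3SAT on formulas $\psi$ in time $2^{O(|\psi|^\gamma)}$.

This hypothesis is consistent with the recent slightly subexponential algorithms for 3SAT; see [14].

**Theorem 4.2.** *Consider SOSP or MOSP, tested or untested, on naive Bayes networks with a junction tree of maximum degree 3, a uniform workload and $K=2$.*

*(a) For every $\varepsilon>0$, approximation within $\ell^{1-\varepsilon}$ is NP-hard.*

*(b) For every $\kappa\ge1$, approximation within $(\log L)^\kappa$ is NP-hard, even if all variables are binary.*

*(c) Under Hypothesis 1, for every $\kappa\ge1$ there is $c>0$ such that no algorithm running in time $2^{O(\log^\kappa L)}$ has ratio $L^{c\varphi(L)}$, even if all variables are binary.*

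All three parts come from one construction. Let $G$ have vertex set $[N]$, with $N\ge2$, and maximum degree $\Delta$. For $t\ge1$, put $m=N^t$. Let $H$ be the least power of two with $H\ge2m^2$, and let
$$M=18m^2\,2^{t\Delta},\qquad W=4MH.$$

**The tree.** Every node $v$ has scope $\{x,z_v\}$, where $x$ is a binary class variable and $z_v$ is private. Any tree on such nodes is a junction tree of the naive Bayes network with arcs $x\to z_v$.

The *skeleton* contains the pivot $r$ and a gate $g_\tau$ for each word $\tau$ over $[N]$ of length at most $t$. The gate $g_\emptyset$ is the only child of $r$, and it is the prescribed root for SOSP. For $|\tau|<t$, a path of $N$ further skeleton nodes descends from $g_\tau$, and the $u$-th of them has $g_{\tau u}$ as a child. The skeleton has $2+2(N+\dots+N^t)\le4m$ nodes, all with binary variables.

For $|\sigma|=t$, a path descends from $g_\sigma$. It consists of a *body* $P_\sigma$ followed by a *tail*, in one of two forms.

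- In the *binary form*, the body has $M$ nodes, the tail has $\log H$ nodes, and all variables are binary.
- In the *compact form*, body and tail are single nodes, whose private variables have cardinalities $2M$ and $H$.

**The workload.** Each $\sigma\in[N]^t$ gives a query $q_\sigma$ of probability $1/m$. It contains $z_r$ and the private variables of the tail of $\sigma$. It also contains the private variable of $g_{\sigma_1\cdots\sigma_{i-1}u}$ for every $i\le t$ and every neighbour $u$ of $\sigma_i$.

**Lemma 4.3.** *In either form, tested or untested, the optima of SOSP and MOSP with $K=2$ lie between $\iota^tW/m$ and $(\iota^t+1)W/m$.*

*Proof.* The whole tree is useful for no query, and every other shortcut costs 2. It therefore suffices to consider one shortcut, with any root. For $q=q_\sigma$, we have $b_q(P_\sigma)=W$ and $\alpha(q)\le2^{t\Delta+1}H$.

For the lower bound, let $I$ be a maximum independent set. Let $S$ be the union, over $\sigma\in I^t$, of the paths from $g_\emptyset$ to the last node of $P_\sigma$. Fix $q=q_\sigma$ with $\sigma\in I^t$. The edge from its body to its tail gives (U1). The word of every queried gate ends in a letter outside $I$, so that gate is outside $S$. The pivot and the tail are also outside $S$, which gives (U2). Finally, $2a_q(g_\emptyset)<b_q(g_\emptyset)$ gives (U3). Thus $B(S,q)\ge W$ for $\iota^t$ queries.

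For the upper bound, take any shortcut $S$. If it is useful for $q_\sigma$, it avoids the tail of $\sigma$. The skeleton, the other tails and the other bodies have total weight at most
$$32m\,2^{t\Delta}H+4mH+4mM\ \le\ 36m\,2^{t\Delta}H+4mM\ \le\ \frac{W}{2m}+\frac W{2m}.$$
Let $J$ be the set of words $\sigma$ such that $S$ is useful for $q_\sigma$ and meets $P_\sigma$. Averaging over the queries gives $B(S,\mathcal Q)\le(|J|+1)W/m$.

Let $\sigma,\tau\in J$ first differ at position $i$. Since $S$ is connected, it contains $g_{\tau_1\cdots\tau_i}$. By (U2) for $q_\sigma$, the vertices $\sigma_i$ and $\tau_i$ are not adjacent. So the letters that follow any given initial segment in words of $J$ form an independent set. Hence $|J|\le\iota^t$. ∎

The binary form has size polynomial in $m$ when $\Delta\le\log N$. Hard graphs of this degree come from the derandomized graph product of Alon et al. [1]. We include their argument with the parameters we need.

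**Lemma 4.4.** *There is $\beta>0$ for which the following is NP-hard. Given $y>0$ and an $N$-vertex graph of maximum degree at most $\log N$, distinguish $\iota\ge y$ from $\iota\le y/(\log N)^\beta$.*

*Proof.* We use three known facts.

1. There are constants $\Delta_0$ and $0<\theta_0<\theta_1$ such that it is NP-hard to distinguish $\iota(G_0)\ge\theta_1N_0$ from $\iota(G_0)\le\theta_0N_0$, for $N_0$-vertex graphs $G_0$ of maximum degree at most $\Delta_0$ [2, 15].
2. For each $\lambda>0$ there is $D$ such that, on any square number of vertices, one can construct in polynomial time a $D$-regular multigraph whose nontrivial normalized eigenvalues have absolute value at most $\lambda$. Powers of the Margulis graphs suffice [10, Section 8].
3. In such a graph, a vertex set of density $\theta$ contains at most a fraction $(\theta+\lambda)^k$ of the $k$-step walks. If $\theta>6\lambda$, it contains at least a fraction $\theta(\theta-2\lambda)^k$ [1; 10, Section 3].

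By taking disjoint copies, assume that $N_0$ is a large square. Fix $\lambda$ with $6\lambda<\theta_1$ and $\theta_0+\lambda<\theta_1-2\lambda$. Place the expander on $V(G_0)$, and let $k=\lfloor\log\log N_0/(2\log D)\rfloor$.

The vertices of $G$ are the $k$-step walks whose vertex sets are independent in $G_0$. Two walks are adjacent if their union is not independent. Thus $\iota(G)$ is the largest number of walks inside one independent set of $G_0$.

In the positive case, $\iota(G)\ge y:=\theta_1(\theta_1-2\lambda)^kN_0D^k\ge\sqrt{N_0}$. In the negative case, $\iota(G)\le(\theta_0+\lambda)^kN_0D^k$. The ratio of these bounds is $(\log N_0)^{\Omega(1)}$.

If $N<\sqrt{N_0}$, the input is negative and we output a fixed negative instance. Otherwise $\sqrt{N_0}\le N\le N_0^2$, so the ratio is at least $(\log N)^\beta$ for a constant $\beta>0$. The maximum degree of $G$ is at most $\Delta_0(k+1)^2D^k\le\frac12\log N_0\le\log N$. ∎

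*Proof of Theorem 4.2.* (a) For fixed $t$, the compact form has $O(m)$ nodes, queries with $O(N)$ variables, and cardinalities with $O(N)$ bits. Hence $\ell=O(N^{t+1}\log N)$. Apply Lemma 4.3 and the gap principle.

For (b) and (c), apply the binary form to the graphs of Lemma 4.4. Then $2^{t\Delta}\le m$, so the tree has $O(m^4)$ nodes and can be built in time $m^{O(1)}$. For large $N$,
$$t\log N\le\log L\le6t\log N.$$
By Lemma 4.3, the optima in the two cases differ by a factor of at least $\frac12(\log N)^{\beta t}$.

(b) Take a constant $t>\kappa/\beta$. The gap exceeds $(\log L)^\kappa$ for large $N$.

(c) Take $t=\lceil N^\delta\rceil$ for a constant $\delta\in(0,1)$, and let $c=\beta\delta/7$. For large $N$ we have $\delta\log N\le\log\log L\le\log N$. Therefore
$$\log\big(L^{c\varphi(L)}\big)\le\frac{6c}{\delta}\,t\log\log N<\beta t\log\log N-1.$$
An algorithm with this ratio would separate the two cases in time $2^{O(N^{2\kappa\delta})}$. Since $N$ is polynomial in the length of the original 3SAT formula, a small enough $\delta$ contradicts Hypothesis 1. ∎

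**Robustness.** The upper bound in Lemma 4.3 uses only (U2). In the lower bound, all the counted weight lies in $T_q$, and (U3) holds with a factor of at least $36m^2$ to spare. Theorem 4.2 therefore remains true if the benefit counts only $S\cap T_q$, if the work at the shortcut is subtracted, or if the costs in (U3) change by constant factors.

Strong NP-hardness also holds for small queries. Independent set is NP-hard for maximum degree 3 [7]. Apply the compact form with $t=1$ to two disjoint copies of such a graph. Then $L$ is polynomial in $N$ and queries have at most five variables. The optimum determines $\iota$, because $\iota$ is even.

**Consequences for earlier algorithms.** The dynamic programs of [6] are presented as exact, with running times $O(nK^2)$ and $O(n^2K^2+nK^3)$. That paper also remarks that a fully polynomial approximation scheme exists. By Theorem 4.2(b), each of these statements would imply P = NP.

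One obstacle is that the recurrence in [6] adds the benefits of sibling branches, whereas (U2) couples them. For example, let $G$ be a single edge and $t=1$. Each of the two paths from $g_\emptyset$ to the end of a body has benefit at least $W/2$. Their union has the same cost and benefit zero. None of this affects the savings measured experimentally in [6].

### 4.2 Materializing a single shortcut potential

To prepare for MOSP, we solve *restricted SOSP*: the shortcut must have root $\rho$, cost at most a given $K'\le K$, and lie inside a given node set $R$.

**Removing the budget.** A *guess* consists of a set $Y$ of variables with $\alpha(Y)\le K'$, together with a *witness* node containing $y$ for each $y\in Y$. Since $|Y|\le\log K$, there are $\ell^{O(\log K)}$ guesses.

A shortcut $S\subseteq R$ with root $\rho$ *fits* the guess if $X_S\subseteq Y$ and $S$ contains no witness. Every fitting shortcut is feasible. Conversely, every feasible $S$ fits a guess with $Y=X_S$, whose witnesses are outer ends of edges leaving $S$.

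Fix a guess, and discard it if the separator above $\rho$ is not contained in $Y$. In $T_\rho$, contract every edge whose separator is not contained in $Y$. Delete each resulting node that contains a witness or a node outside $R$, together with its descendants. Discard the guess if nothing remains, and otherwise call the remaining tree $U$.

A *prefix* of a rooted tree is a connected set containing the root. By construction, the fitting shortcuts correspond exactly to the prefixes of $U$.

**Describing usefulness.** We ignore queries with $T_q\cap T_\rho=\emptyset$, since they fail (U1). For every other query, define the following.

- $\mathrm{top}(q)$ is the highest node of $T_q\cap T_\rho$. It is either $\rho$ or $r_q$.
- $F_q$ consists of one node of $T_q$ containing $w$, for each $w\in q\setminus Y$.
- $\Lambda_q$ is a set of $|Y|+1$ leaves of the rooted tree $T_q\cap T_\rho$, or all its leaves if there are fewer.

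**Lemma 4.5.** *A fitting shortcut $S$ satisfies (U1) and (U2) for $q$ if and only if $\mathrm{top}(q)\in S$, $S\cap F_q=\emptyset$ and $\Lambda_q\not\subseteq S$.*

*Proof.* Each variable of $Y$ occurs outside $S$, at its witness. A variable outside $Y$ is not in $X_S$, so its nodes are either all inside $S$ or all outside. Thus (U2) is equivalent to $S\cap F_q=\emptyset$.

Condition (U1) holds exactly when $S$ contains $\mathrm{top}(q)$ and misses some leaf of $T_q\cap T_\rho$. This finishes the proof if $\Lambda_q$ contains all the leaves. Otherwise, by minimality of $T_q$, each of the $|Y|+1$ leaves in $\Lambda_q$ holds a query variable found nowhere else in $T_q$. One of these variables is outside $Y$, so its leaf is in $F_q$. In this case $S\cap F_q=\emptyset$ already implies $\Lambda_q\not\subseteq S$. ∎

**Theorem 4.6.** *For every integer $k\ge1$, restricted SOSP, tested or untested, can be approximated within $\lceil|\mathcal Q|/k\rceil$ in time $(2+\log K)^k\,\ell^{O(\log K)}$. For $k=|\mathcal Q|$, the algorithm is exact.*

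*Proof.* Split $\mathcal Q$ into $\lceil|\mathcal Q|/k\rceil$ groups of at most $k$ queries. Enumerate a guess, a group, a subset $\mathcal Q'$ of the group, and a leaf $u_q\in\Lambda_q$ for each $q\in\mathcal Q'$. For each choice, compute the largest fitting shortcut that avoids all the sets $F_q\cup\{u_q\}$ with $q\in\mathcal Q'$, if one exists. It is obtained by deleting the corresponding subtrees from $U$. Return the best shortcut found. There are at most $|Y|+2$ choices per query of the group, which gives the time bound.

Let $S^*$ be optimal, and take a guess that it fits with $Y=X_{S^*}$. Take the group that contributes most to its benefit, and let $\mathcal Q'$ be the queries in that group for which $S^*$ is useful. By Lemma 4.5, we can choose every $u_q$ outside $S^*$.

The resulting shortcut $S$ contains $S^*$ and satisfies (U1) and (U2) on $\mathcal Q'$. It has the same root and $\mu(S)\le\mu(S^*)$, so it also inherits (U3). Hence $B(S,q)\ge B(S^*,q)$ for all $q\in\mathcal Q'$. ∎

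**Selecting a prefix.** Our second algorithm rests on an auxiliary problem. The input is a rooted tree with at most $n$ nodes and a list of *terms* with nonnegative weights. A term specifies an *anchor* node, at most $d$ *forbidden* nodes, and possibly one *companion* node. We impose one condition:

> (∗) If a term has a companion, then the companion is outside the subtree of the anchor, and all its forbidden nodes are inside that subtree.

A prefix *satisfies* the term if it contains the anchor and the companion, and no forbidden node. The goal is to maximize the satisfied weight.

**Lemma 4.7.** *For every integer $h\ge2$, this problem has a deterministic approximation algorithm with ratio $(4h)^{1+\log(2n)/h}\,2^{d/h}$. Its running time is $(2n)^{O(2^h)}$ times a polynomial in the input length.*

*Proof.* Insert at most $n$ auxiliary nodes so that every node has at most two children. This preserves the ancestor relation and the possible prefixes on the original nodes. Put $s=2^h$.

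Every connected set $C$ has a subset $Z(C)$ of at most $s$ nodes whose removal leaves at most $3s$ components, each of size at most $|C|/s$. To find it, repeatedly select a lowest node whose remaining subtree has more than $|C|/s$ nodes, and cut off that subtree. Applying this recursively to the components gives a fixed hierarchy of *pieces*, of depth at most $\log(2n)/h$.

View a prefix as a labelling by *in* and *out*, in which the root is in and the parent of every in-node is in. Suppose the outside neighbours of a piece are labelled. A *completion* is a labelling of the piece that obeys these rules, including on the edges to its neighbours. The in-sets of completions are closed under union and intersection. So if a completion exists, there are a least and a greatest one, and both can be found by propagation.

> **Algorithm 1.** $\mathrm{Solve}(C,\Theta)$, for a piece $C$ with labelled neighbours and a list $\Theta$ of terms anchored in $C$.
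>
> Try every labelling of $Z(C)$ that extends to a completion of $C$. With it, try every assignment of the modes *low*, *high* and *open* to the components of $C\setminus Z(C)$. For each choice:
>
> 1. Give each low component its least completion, and each high component its greatest.
> 2. Keep a term of $\Theta$ if each of its nodes in $C$ either has the label the term requires or lies in the same open component as its anchor.
> 3. Score the weights of the kept terms whose anchors are now labelled.
> 4. Call Solve on each open component, with the kept terms anchored there, and add the returned scores.
>
> Return the labelling with the highest score, and that score.

We call Solve on the whole tree with all terms. Distinct components are not adjacent, so the output is a prefix. Whenever a term is passed to a piece, all its nodes outside that piece already have the required labels. Hence every scored term is satisfied, and no term is scored twice. Each call makes $2^{O(s)}$ choices and recursive calls, which gives the time bound.

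To bound the ratio, fix an optimal prefix $P^*$ and put $p=1/(4h)$. Consider the following random sequence of choices. Always label $Z(C)$ according to $P^*$. Independently make each piece other than the whole tree open with probability $p$, high with probability $p$, and low otherwise. The algorithm maximizes over all choices, so its score is at least the expected score of this sequence.

Take a term satisfied by $P^*$. Let $C_0\supset\dots\supset C_i$ be the pieces containing its anchor, so the anchor is in $Z(C_i)$. A *side piece* is a component of some $C_j\setminus Z(C_j)$ that does not contain the anchor. Every node of the term lies in some $Z(C_j)$ or in a side piece. Consider the event that

- $C_1,\dots,C_i$ are open;
- every side piece containing a forbidden node is low; and
- the side piece containing the companion, if there is one, is high.

A side piece is connected and avoids the anchor. By (∗), it cannot contain both the companion and a forbidden node, so these requirements are consistent. The event has probability at least
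$$p^{i+1}(1-2p)^d\ \ge\ (4h)^{-1-\log(2n)/h}\,2^{-d/h},$$
where we used $(1-\frac1{2h})^h\ge\frac12$.

On this event, the neighbours of each side piece are labelled according to $P^*$. The least completion of the piece is thus contained in $P^*$, and its greatest completion contains the part of $P^*$ in the piece. All nodes of the term receive the required labels, and the term is scored. Linearity of expectation completes the proof. ∎

Queries may be large, so Lemma 4.7 does not apply directly. However, each query variable that does not occur below a node reduces the relative weight of that node by a factor of at least two. This lets us take $d=O(\log L)$.

**Theorem 4.8.** *For every integer $h$ with $2\le h\le\lceil\log\log L\rceil$, untested restricted SOSP can be approximated within $L^{O(\log h/h)}$ in time $L^{O(2^h+\log K)}$.*

*Proof.* We run the following steps for every guess and return the best shortcut found. For the analysis, fix a guess that an optimal shortcut $S^*$ fits.

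*Step 1: creating terms.* Create a term for every query $q$, leaf $u\in\Lambda_q$ and node $v\in T_\rho$ with
$$b_q(v)\ge a_q(\mathrm{top}(q))/(2L). \tag{2}$$
It requires $v$ and $\mathrm{top}(q)$, forbids $F_q\cup\{u\}$, and has weight $\Pr(q)\,b_q(v)$. Let $\Phi(S)$ be the weight satisfied by $S$.

The nodes violating (2) have total weight at most $b_q(\mathrm{top}(q))/2$, and every fitting shortcut that is useful for $q$ contains $\mathrm{top}(q)$. Lemma 4.5 therefore gives, for every fitting $S$,
$$\tfrac12B(S,\mathcal Q)\le\Phi(S)\le(1+\log K)\,B(S,\mathcal Q). \tag{3}$$

Now move the terms to $U$. Drop terms that require a deleted node, and ignore forbidden nodes that are deleted or outside $T_\rho$. Replace the other nodes by their images. All remaining forbidden nodes are descendants of $\mathrm{top}(q)$.

If $v$ is a descendant of $\mathrm{top}(q)$ in $U$, make $v$ the anchor and use no companion. Otherwise, make $\mathrm{top}(q)$ the anchor and $v$ the companion. Then (∗) holds.

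*Step 2: counting forbidden nodes.* Put $d_0=2+3\log L$. We show that each term is of at least one of two kinds.

- (i) It has at most $d_0$ forbidden nodes.
- (ii) It has at most $d_0$ forbidden nodes outside the subtree of its anchor, and its companion, if any, is an ancestor of the anchor.

There are three cases, according to the positions of $v$ and $\mathrm{top}(q)$ in $T$.

If $v$ is an ancestor of $\mathrm{top}(q)$, the anchor is the image of $\mathrm{top}(q)$, and (ii) holds.

Suppose $v$ is a descendant of $\mathrm{top}(q)$. By (2), $a_q(\mathrm{top}(q))/a_q(v)\le2L\mu(v)\le2L^2$. So at most $1+2\log L$ query variables occur in $T_{\mathrm{top}(q)}$ but not in $T_v$. Any other variable whose node in $F_q$ lies in $T_{\mathrm{top}(q)}\setminus T_v$ belongs to $X_v$, by running intersection. There are at most $\log L$ of these. Counting $u$ as well gives (ii).

In the remaining case, $\mathrm{top}(q)\neq\rho$. Thus $\mathrm{top}(q)=r_q$, and $T_v$ is disjoint from $T_q$. By running intersection, $q\cap X_{T_v}\subseteq X_v$, so $b_q(v)\le L^2$. Now (2) gives $\alpha(q)\le2L^3$. Hence $|q|\le1+3\log L$, and (i) holds.

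*Step 3: trimming below the anchor.* At each internal node of $U$, call one edge to a child with a largest subtree *heavy*, and the other edges to children *light*. The *level* of a node is the number of light edges above it, which is at most $\log n$. Let $U_i$ be the prefix formed by the nodes of level at most $i$.

For each $i$, form an instance on $U_i$ from the terms whose required nodes lie in $U_i$. In each term, ignore forbidden nodes outside $U_i$ and those with a forbidden proper ancestor. This does not change which prefixes of $U_i$ satisfy the term. Keep the term if at most $d=d_0+1$ forbidden nodes remain.

A term of kind (i) is kept in the last instance. A term of kind (ii) is kept when $i$ is the level of its anchor, because the descendants of the anchor in $U_i$ then form a path. Moreover, $S^*\cap U_i$ satisfies every term of instance $i$ that $S^*$ satisfies. So some instance has optimum at least $\Phi(S^*)/(1+\log n)$.

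*Step 4: solving the instances.* Apply Lemma 4.7 to every instance. By (3), the best resulting shortcut has ratio at most
$$2(1+\log K)(1+\log n)\,(4h)^{1+\log(2n)/h}\,2^{(3+3\log L)/h}.$$
This is $L^{O(\log h/h)}$, since $\log L=L^{O(1/h)}$ in the stated range of $h$. There are $L^{O(\log K)}$ guesses, and each takes time $L^{O(2^h)}$. ∎

### 4.3 Materializing multiple shortcut potentials

Passing from one shortcut to many costs only a logarithmic factor.

**Lemma 4.9.** *In either version, an algorithm with ratio $\Gamma$ for restricted SOSP gives an algorithm with ratio $(1+\log n)\Gamma$ for MOSP.*

*Proof.* Form the centroid decomposition of $T$. The whole tree is a *region*. Removing a centroid from a region leaves its child regions, each of at most half its size. There are $n$ regions and at most $1+\log n$ depths, and regions of equal depth are disjoint.

For every region $R$ and every $K'\le K$, run the given algorithm with each root in $R$, and keep the best shortcut. For each depth, choose at most one kept shortcut per region so as to maximize the benefit within total cost $K$. This is a multiple-choice knapsack problem, solved exactly by dynamic programming over the budget. Return the best family over all depths. Its members are disjoint.

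Assign each member of an optimal family to the deepest region containing it. The member contains the centroid of that region, since otherwise it would lie in a child region. Distinct members are therefore assigned to distinct regions.

Some depth receives at least a fraction $1/(1+\log n)$ of the optimal benefit. Replace each member $S$ at that depth by the shortcut kept for its region and $K'=\mu(S)$. This gives a feasible knapsack solution and loses a factor of at most $\Gamma$. ∎

**Time complexity.** The reduction makes at most $n^2K$ calls and $O(nK^2)$ further arithmetic operations. Since $K\le\ell^{\log K}$, the time bounds of Theorems 4.6 and 4.8 are unchanged.

### 4.4 Putting everything together

**Theorem 4.10.** *SOSP and MOSP have the following deterministic algorithms on arbitrary junction trees.*

*(a) For fixed $K$, both versions can be approximated within $|\mathcal Q|+1+\log n=O(\ell)$ in time polynomial in $\ell$.*

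*(b) For fixed $K$ and $\varepsilon>0$, the untested version can be approximated within $L^\varepsilon$ in time polynomial in $L$.*

*(c) For arbitrary $K$, the untested version can be approximated within $L^{O(\varphi(L))}$ in time $L^{O(\log L)}$.*

*Proof.* For (a), use Theorem 4.6 with $k=\lceil1+\log n\rceil$. For (b), use Theorem 4.8 with a large constant $h$. For (c), use it with $h=\lceil\log\log L\rceil$. Instances of bounded size are solved by enumeration. In each case, Lemma 4.9 extends the result to MOSP. ∎

Part (a) shows that the exponent 1 in Theorems 4.1 and 4.2(a) is optimal. Part (c) and Theorem 4.2(c), with $\kappa=2$, settle the remaining case.

**Corollary 4.11.** *Under Hypothesis 1, the best ratio attainable for untested SOSP and MOSP in time $L^{O(\log L)}$ is*
$$L^{\Theta(\log\log\log L/\log\log L)}.$$

By Theorem 4.1, part (b) of Theorem 4.10 cannot extend to the tested version unless P = NP. Likewise, part (c) cannot extend unless NP has quasi-polynomial algorithms.

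The two versions do coincide when $K<\min_v\mu(v)$. Indeed, (U1) places $\mathrm{top}(q)$ in $S\cap T_q$, and $a_q(\mathrm{top}(q))=a_q(r_S)$, so (U3) follows. The instances of Theorem 4.2 have this property. On this class, Corollary 4.11 therefore holds for the tested problems too.

## 5 Conclusions

We showed that workload-aware materialization of junction trees is strongly NP-hard, even with binary variables, treewidth 1 and a budget of two table entries. We also gave matching upper and lower bounds on its approximability. The difficulty comes from conflicts between queries: extending a shortcut to help one query can remove a variable that another query needs.

Our results are worst-case bounds, and we have not evaluated the algorithms experimentally. Two questions remain for the untested problems. One is whether ratio $L^{\varepsilon}$ can be reached in polynomial time when the budget grows. The other is whether the ratio of Corollary 4.11 can be reached in polynomial time, even for a fixed budget.

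## References

[1] N. Alon, U. Feige, A. Wigderson, D. Zuckerman. Derandomized graph products. *Computational Complexity* 5:60–75, 1995.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM* 45:501–555, 1998.

[3] C. Aslay, M. Ciaperoni, A. Gionis, M. Mathioudakis. Workload-aware materialization for efficient variable elimination on Bayesian networks. *ICDE*, 2021.

[4] P. Bergé, É. Bonnet, H. Déprés, R. Watrigant. Approximating highly inapproximable problems on graphs of bounded twin-width. *STACS*, 2023.

[5] É. Bonnet, M. Dumas, J. Duron. Independent set hardness in graphs of bounded twin-width and low-radius merge-width. arXiv:2607.00244, 2026.

[6] M. Ciaperoni, C. Aslay, A. Gionis, M. Mathioudakis. Workload-aware materialization of junction trees. *EDBT*, 2022. arXiv:2110.03475.

[7] M. Garey, D. Johnson, L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science* 1:237–267, 1976.

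[8] F. Grandoni, B. Laekhanukit, S. Li. $O(\log^2k/\log\log k)$-approximation algorithm for directed Steiner tree: a tight quasi-polynomial-time algorithm. *STOC*, 2019.

[9] M. Halldórsson. Approximations of weighted independent set and hereditary subset problems. *Journal of Graph Algorithms and Applications* 4(1):1–16, 2000.

[10] S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. *Bulletin of the AMS* 43:439–561, 2006.

[11] B. Kanagal, A. Deshpande. Indexing correlated probabilistic databases. *SIGMOD*, 2009.

[12] H. Karloff, M. Mihail. On the complexity of the view-selection problem. *PODS*, 1999.

[13] S. Lauritzen, D. Spiegelhalter. Local computations with probabilities on graphical structures and their application to expert systems. *Journal of the Royal Statistical Society B* 50:157–224, 1988.

[14] MIT Hardness Group, J. Brunner, E. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.

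[15] C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences* 43:425–440, 1991.

[16] D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing* 3:103–128, 2007.
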